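\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}

\title{An Always Feasible and Budget Balanced Market Mechanism that Is Efficient under Iterated Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a mechanism for allocating divisible private or public goods, subject to a compact convex constraint, among three or more non-price-taking agents. Payoffs are quasilinear, and utilities are arbitrary concave functions with a known Lipschitz bound. The mechanism is deterministic and continuous, uses finite-dimensional messages, and is feasible and budget balanced at every message profile. Every profile that survives iterated elimination of strictly dominated messages yields a welfare maximizing allocation. Hence welfare converges to its maximum under every adaptive learning process, and no constraint is violated on the way. No differentiability, strict concavity or curvature bound is needed. The number of elimination rounds that guarantees a welfare loss of at most $\varepsilon$ is polynomial in $1/\varepsilon$, with a very large degree, uniformly over the utilities.
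\end{abstract}

\section{Introduction}

\subsection{Motivation and Challenges}

Agents who share resources and know only their own utilities cannot compute an equilibrium in advance. They have to find it by playing, and the outcomes of their trials are carried out. A mechanism for such agents must therefore prescribe a usable outcome out of equilibrium. It must also lead the agents to an efficient allocation, although the designer does not choose how they learn.

Kakhbod \cite{K} poses this problem for divisible goods with capacity constraints, general concave utilities and no auctioneer. He asks for budget balance at all times, individual rationality, and convergence to the centralized optimum. His proposal uses time-varying taxes and one prescribed adjustment rule. It grants all requests and discourages excess demand by a penalty, so its intermediate allocations need not be feasible. We take the problem from \cite{K}, but use none of its results.\footnote{As written, the convergence proof in \cite{K} invokes strict concavity and uses both $\kappa^{(n)}\to\infty$ and $\kappa^{(n)}\to0$.}

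Earlier work meets the two requirements separately. Hurwicz \cite{Hur} and Walker \cite{Wal} implement market allocations in Nash equilibrium. Postlewaite and Wettstein \cite{PW} add feasibility at all messages while keeping continuity, and Sinha and Anastasopoulos \cite{SA1} obtain feasibility for linear constraints. These results concern equilibria only. Van Essen and Walker \cite{VW} argue for good behavior out of equilibrium, and obtain Lindahl allocations at strong Nash equilibria.

On the side of learning, Chen \cite{Chen} designs supermodular mechanisms. The works closest to ours are those of Healy and Mathevet \cite{HM} and Sinha and Anastasopoulos \cite{SA2}. Their mechanisms have contractive best responses, so a large class of learning rules converges. They are tuned to known two-sided bounds on the curvature of smooth utilities. They also let each quantity range over the whole real line, so an agent may be assigned a negative amount, or more than exists.

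The learning rule can be left unspecified if the mechanism works by iterated strict dominance, because adaptive play approaches the set of surviving strategies \cite{MR}. The general constructions for this solution concept \cite{AM,BMT,CKSX}, and for correlated equilibrium \cite{BCS}, use lotteries and ask the agents to name the state of the world from a finite list. They do not give finite-dimensional messages for the infinite-dimensional class of concave utilities.

There is a reason why feasibility and stability are hard to combine without lotteries. An agent reveals something about her utility only if she can change her bundle. When a capacity binds, she thereby changes someone else's bundle. That agent reacts to the disturbance, and without a curvature bound the reaction can be larger than the disturbance.

\subsection{Contribution of the paper}

We show that the two requirements are compatible. For at least three agents with quasilinear payoffs, a compact convex feasible set and a given Lipschitz bound, we construct one deterministic, continuous, time-invariant mechanism with finite-dimensional messages. It has the following properties for \emph{every} profile of concave utilities obeying the bound.
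\begin{itemize}
\item[(P1)] At every message profile the allocation is feasible and the taxes sum to zero.
\item[(P2)] Every profile that survives iterated elimination of strictly dominated messages yields an optimal allocation. The loss after $T$ rounds is at most $CT^{-\alpha}$, where $\alpha>0$ is absolute and $C$ does not depend on the utilities.
\item[(P3)] Pure Nash equilibria exist. Every Nash or correlated equilibrium almost surely yields a market outcome, which is individually rational. If the market equilibrium is unique, all surviving profiles yield its outcome, taxes included.
\item[(P4)] Welfare converges to its maximum along every adaptive sequence of play. This covers best response dynamics, with or without delays, and fictitious play.
\end{itemize}
To our knowledge, no earlier mechanism of this kind has both (P1) and (P2), even for one good and all smooth strictly concave utilities with bounded slope.

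Several ingredients are borrowed. Prices set by other agents and rebates to third parties go back to \cite{Hur,Wal}. Messages that forecast other messages are used for stability in \cite{Chen,HM}, and we elicit them with the quadratic score \cite{Bri}. Our update rule adapts the proximal point method \cite{Roc}, dual coordinate descent \cite{Han} and the relative error tests of \cite{SS}. The step from (P2) to (P4) is the argument of \cite{MR}. The new elements are an auction for the right to move the allocation, a pair of price systems that copes with multiple optima, and the analysis along chains of beliefs.

\subsection{Organization of the paper}

Section \ref{model} gives the model. Section \ref{mech} defines and interprets the mechanism, Section \ref{prop} states its properties, and Section \ref{con} concludes. The proofs are in the Appendix.

\section{Model and Objectives}\label{model}

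\subsection{General Model}

The agents are $1,\dots,m$, with $m\ge3$. The feasible allocations form a compact convex set $K\subset\mathbb{R}^N$ that contains the initial allocation $0$. Agent $i$ cares about $P_ix$, where $P_i$ is the orthogonal projection onto a subspace $E_i$. Put $K_i=P_iK$. Her payoff is $U_i(P_ix)-t_i$, where $t_i\in\mathbb{R}$ is her tax. Norms are Euclidean and $\pr_Y$ is the projection onto a closed convex set $Y$. We write $[z]_\beta$ for the projection of $z$ onto the ball of radius $\beta$ about $0$.

\begin{itemize}
\item[(A1)] Each $U_i:K_i\to\mathbb{R}$ is concave, vanishes at $0$, and obeys a Lipschitz bound known to the designer. We choose units so that $\operatorname{diam}K\le1$ and each $U_i$ is $1$-Lipschitz.
\item[(A2)] There are $\Lambda\ge1$ and maps $A_i:K\times K_i\to K$ with $P_iA_i(b,z)=z$, $A_i(b,P_ib)=b$ and
$|A_i(b,z)-A_i(b',z')|\le\Lambda(|b-b'|+|z-z'|)$.
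\end{itemize}
The map $A_i$ modifies the allocation $b$ so that agent $i$ receives $z$. Assumption (A2) holds in the following cases.

\emph{Capacity constraints, as in \cite{K}.} Here $K=\{x\ge0:\sum_ix_{i,l}\le c_l\text{ for all }l\}$, and $P_ix$ is the bundle of agent $i$. Give her $z$, and for each good scale the others down proportionally if necessary. Radial retraction onto an $\ell_1$ ball is $2$-Lipschitz in the point and $1$-Lipschitz in the radius, in the $\ell_1$ norm. So $\Lambda=2\sqrt m$ works.

\emph{Any polytope,} such as the rate region of a network. Let $A_i(b,z)$ be the point of $\{x\in K:P_ix=z\}$ nearest to $b$. By the optimality conditions its graph is a finite union of polyhedra. It is therefore continuous and piecewise affine, hence Lipschitz.

\emph{Any compact convex $K$,} with $P_i$ the identity and $A_i(b,z)=z$. This covers public goods and externalities. Every problem can be written in this way, so (A2) does not restrict the results on efficiency.

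The centralized problem is to maximize $W(x)=\sum_iU_i(P_ix)$ over $K$. Its value is $W^*$.

\subsection{The decentralized problem and the Objective}

Each utility is private information, messages are broadcast, and there is no auctioneer. A mechanism consists of message spaces $\mathcal M_i$ and an outcome function $\vect m\mapsto(X(\vect m),t_1(\vect m),\dots,t_m(\vect m))$. It may depend on $K$, the $P_i$ and the $A_i$, but not on the utilities or on past play. The objective is a mechanism with properties (P1)--(P4).

For $y\in K$ and prices $p=(p_1,\dots,p_m)$, with $p_i\in E_i$ and $|p_i|\le2$, define the nonnegative gaps
\begin{align*}
g_i(y,p_i)&=\max_{z\in K_i}\{U_i(z)-U_i(P_iy)-p_i\cdot(z-y)\},\qquad i=1,\dots,m,\\
g_0(y,p)&=\max_{x\in K}\ \sum_ip_i\cdot(x-y),\qquad\quad D(y,p)=g_0(y,p)+\sum_{i=1}^mg_i(y,p_i).
\end{align*}
The gap $g_0$ does not involve the utilities. Collecting terms gives
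\begin{equation}\label{dual}
D(y,p)=Q(p)-W(y),\qquad Q(p)=\sum_i\max_{z\in K_i}\{U_i(z)-p_i\cdot z\}+\max_{x\in K}\sum_ip_i\cdot x\ \ge W^*.
\end{equation}

\begin{definition}
A \emph{market equilibrium} is a pair $(y,p)$ as above with $D(y,p)=0$. Its \emph{market outcome} is the allocation $y$ with the taxes $\tau_i=p_i\cdot y-\frac1m\sum_jp_j\cdot y$.
\end{definition}

For public goods these are Lindahl outcomes. Under capacity constraints they are Walrasian outcomes, with demands limited by the capacities and the revenue returned in equal shares. Indeed, $g_0=0$ forces every consumer of good $l$ to pay the same price $\max\{0,\max_ip_{i,l}\}$, and this price is zero if the good is not exhausted. In that model the market equilibrium is unique if, for example, utilities are strictly concave and differentiable and each optimal bundle is interior to $K_i$.

\section{A mechanism for allocating divisible goods}\label{mech}

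\subsection{The components of the mechanism}

A \emph{state} is a vector $s=(y,p,a,v)$ in the compact convex set
\[
S=\{(y,p,a,v):\ y\in K,\ 0\le a\le1,\ p_i,v_i\in E_i,\ |p_i|\le2,\ |v_i|\le2a\ \text{ for all }i\}.
\]
We call $(y,p)$ the \emph{record} and $a$ the \emph{alarm level}. The \emph{trial allocation} of $s$ is
\[
x(s)=\pr_K(y+\bar v),\qquad \bar v=\textstyle\sum_iv_i .
\]
States occur only inside messages; the mechanism stores nothing. Put $L=\Lambda+4$. Let $\kappa$ be a large constant, polynomial in $m$ and $\Lambda$, which is fixed in Lemma \ref{update}.

\noindent\textbf{Message space}: Agent $i$ announces
\begin{itemize}
\item a bid $\beta_i\in\mathcal B=\{0\}\cup\{1,\frac12,\frac14,\dots\}$ and a tariff $\chi_i\in\{0,1\}$;
\item a target $z_i\in K_i$ and a direction $\omega_i\in E_i$ with $|\omega_i|\le1$;
\item a forecast $f_i=(\hat s_i,\hat q_i,\hat n_i,\hat\beta_i,\hat e_i)\in F=S\times[0,8m+2]\times[0,1]^3$.
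\end{itemize}
Agent $1$ also announces a \emph{base} $b\in K$. The \emph{declared trade} of agent $i$ is $d_i=\beta_i\omega_i/4$. She \emph{passes} if $\beta_i=\chi_i=0$.

\noindent\textbf{Posted states}: A fixed formula turns the message of agent $i$ alone into a state $\sigma_i$. We drop the index $i$ from the parts of her message, and write $\hat s=(\hat y,\hat p,\hat a,\hat v)$ and $\hat x=x(\hat s)$. Define the error terms
\[
\rho=\sqrt{(\hat q-|\hat s|^2)_+},\qquad \nu=\rho+\hat n,\qquad \theta=\nu+\beta+\hat\beta,\qquad \Gamma=\kappa\sqrt{\theta+\hat e},
\]
and the step sizes
\begin{align*}
\lambda_1&=(1-\chi)\big(\beta^5/18-\kappa\sqrt\nu\big)_+,&
\lambda_2&=\big(|\hat x-\hat y|^2-\Gamma\big)_+,\\
\lambda_3&=\max\{0,\ \chi(\beta^2-\kappa\nu),\ g_0(\hat y,\hat p)-5m\hat a\},&
\lambda_4&=\big(\hat a^2-\Gamma-(m+1)|\hat x-\hat y|\big)_+ .
\end{align*}
Form four states $s^1,\dots,s^4\in S$, each by one change to $\hat s$:
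\begin{enumerate}
\item replace $\hat v_i$ by $(1-\lambda_1)\hat v_i+\lambda_1v_i^+$, where $v_i^+=[\hat v_i+\hat ad]_{2\hat a}$;
\item replace $\hat y$ by $(1-\lambda_2)\hat y+\lambda_2\hat x$;
\item replace $\hat a$ by $\min\{1,\hat a+\lambda_3/(5m)\}$;
\item replace $(\hat p,\hat a,\hat v)$ by $(1-\hat a\lambda_4)(\hat p,\hat a,\hat v)+(\lambda_4\hat v,0,0)$.
\end{enumerate}
Her \emph{posted state} is $\sigma_i=(s^1+s^2+s^3+s^4)/4$. Her \emph{summary} is
\[
\varphi_i=(\sigma_i,|\sigma_i|^2,n_i,\beta_i,e_i)\in F,
\]
where $e_i=\min\{1,\theta+|\sigma_i-\hat s|\}$, $n_1=|b-x(\sigma_1)|$, and $n_i=0$ for $i\ne1$. All these quantities are continuous functions of her own message.

\noindent\textbf{Outcome function}: The winner $w$ is the highest bidder, with ties going to the lowest index. With $\delta_i=[z_i-P_ib]_{\beta_i}$, the allocation is
\begin{equation}\label{alloc}
X=A_w(b,\ P_wb+\delta_w).
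\end{equation}

The \emph{reference agent} of $i$ is $i^\circ=1$ if $i\ne1$, and $1^\circ=2$. Fix a \emph{recipient} $r(i)\notin\{i,i^\circ\}$. Note that $r(i)\neq1$. At a state $s$, the unit price for agent $i$ is
\[
\pi_i(s)=p_i\ \text{ if }\chi_i=1,\qquad \pi_i(s)=\frac{v_i}{\max\{a,\beta_i\}}\ \text{ if }\chi_i=0,
\]
with $0/0=0$. Thus $|\pi_i|\le2$. Writing $\sigma_{i^\circ}=(y^\circ,p^\circ,a^\circ,v^\circ)$, define
\begin{align*}
\mathrm{pay}_i&=\pi_i(\sigma_{i^\circ})\cdot d_i+\tfrac12|d_i|^2+2|d_i-\delta_i|,\\
\mathrm{fee}_i&=\chi_i\big(5ma^\circ+3|b-y^\circ|\big)+(1-\chi_i)L(2\beta_i-a^\circ)_+,\\
c_i&=\one\{w=i\}\,\mathrm{pay}_i+\beta_i^2+\mathrm{fee}_i+\one\{i=1\}\big(p_1^\circ\cdot(b-y^\circ)+4L|b-x(\sigma_2)|\big).
\end{align*}
For $k\ne i$, let
\[
c_{ik}=(m-1)L\min\{\beta_i,\beta_k\}+|f_i-\varphi_k|^2+\tfrac{m-1}{m}\,p_i(\sigma_k)\cdot y(\sigma_k),
\]
where $p_i(\sigma_k)$ and $y(\sigma_k)$ are components of $\sigma_k$. The tax of agent $i$ is
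\begin{equation}\label{tax}
t_i=c_i-\sum_{j:\,r(j)=i}c_j+\frac1{m-1}\sum_{k\ne i}c_{ik}-\frac1{(m-1)(m-2)}\sum_{j\ne i}\ \sum_{k\ne i,j}c_{jk}.
\end{equation}

\subsection{The dynamic of the mechanism}

No adjustment rule is prescribed. A \emph{belief} of agent $i$ is a probability measure on the others' messages, possibly correlated, and she maximizes her expected payoff.

\begin{definition}[Iterated dominance]
Let $R_i^0=\mathcal M_i$. Let $R_i^{T+1}$ be the set of best responses to beliefs concentrated on $\prod_{k\ne i}R_k^T$. Put $R^T=\prod_iR_i^T$ and $R^\infty=\bigcap_TR^T$.
\end{definition}

Our game is compact and continuous, so these sets are nonempty, compact and decreasing. By the minimax theorem, a message is removed exactly when a mixed message strictly dominates it against the others' remaining messages. By compactness, each message in $R_i^\infty$ is a best response to a belief on $\prod_{k\ne i}R_k^\infty$.

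\begin{definition}[Adaptive play]
A sequence of profiles $\vect m^{(n)}$ is \emph{adaptive} if each $\vect m_i^{(n)}$ is an $\varepsilon_n$-best response to a belief $\mu_i^{(n)}$, where $\varepsilon_n\to0$ and, for every $n_0$,
\[
\mu_i^{(n)}\Big(\prod_{k\ne i}\{\vect m_k^{(n')}:n_0\le n'<n\}\Big)\to1\qquad(n\to\infty).
\]
\end{definition}

Thus the agents eventually forget any fixed initial segment of play. Each agent needs only her own utility and the broadcast history. Different agents may use different rules, and may revise at different times.

A \emph{correlated equilibrium} is a distribution over profiles under which, almost surely, each agent's message is a best response to the conditional distribution of the others' messages. This includes mixed Nash equilibria and pure ones, which are called stationary profiles in \cite{K}.

\subsection{Interpretation of the mechanism}

\emph{The auction.} Only the winner moves the base, and she moves her bundle by at most her bid. Her trade is therefore not disturbed by other trades. A discrete winner is compatible with continuity because positive bids are isolated and small bids permit only small moves. The charge on $\min\{\beta_i,\beta_k\}$ makes it unprofitable to bid merely to block someone. As a result, a positive bid is evidence of a wish to trade. Allowing the declared trade to differ from the delivered one, at a cost, keeps the revealed prices bounded.

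\emph{The forecasts.} An agent's forecast affects her payoff only through the quadratic score, so she reports the mean of the others' summaries. The second moment reveals how uncertain she is. The four steps are taken only to the extent that the evidence exceeds this uncertainty.

\emph{The two tariffs.} Under tariff $1$ an agent challenges the record prices $p$, and a convincing challenge raises the alarm (step 3). The alarm opens tariff $0$, under which agents make trades of size at most about $a$ at the trial prices $v/a$. These trades correct the trial prices (step 1). When the trial prices are accurate, either the record allocation improves (step 2), or the record prices move toward the trial prices and the alarm falls (step 4). Trials fade with the alarm. This is what prevents disagreement between different optima from causing a loss of welfare.

\section{Properties of the mechanism}\label{prop}

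Throughout, $m\ge3$ and (A1)--(A2) hold. The letter $C$ denotes constants bounded by a fixed polynomial in $m$ and $\Lambda$. They do not depend on the utilities or on $N$.

\begin{theorem}\label{feas}
The message spaces are compact and finite-dimensional, and the outcome function is continuous. At every profile, $X\in K$ and $\sum_it_i=0$.
\end{theorem}

The next theorem is the main result.

\begin{theorem}\label{main}
For every $T\ge1$ and every $\vect m\in R^T$,
\[
W^*-W(X(\vect m))\le C\,T^{-1/10240}.
\]
In particular, every profile in $R^\infty$ yields a solution of the centralized problem.
\end{theorem}

The exponent has not been optimized, and we claim no practical speed. The point of the bound is that it is polynomial and uniform over all the utilities, including those with kinks or with many optima.

\begin{theorem}\label{equil}
(a) Every optimal allocation is part of a market equilibrium. Every market outcome is individually rational, that is, $U_i(P_iy)-\tau_i\ge0$ for all $i$, and is the outcome of a pure Nash equilibrium.

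(b) In every correlated equilibrium, the outcome is almost surely a market outcome.

(c) If the market equilibrium is unique, every profile in $R^\infty$ yields its market outcome.
\end{theorem}

\begin{theorem}\label{learn}
Along every adaptive sequence, $W(X(\vect m^{(n)}))\to W^*$. If the market equilibrium is unique, the allocation and the taxes converge to its market outcome. Under simultaneous best responses from any $\vect m^{(0)}$, the welfare loss at time $n\geq 1$ is at most $Cn^{-1/10240}$.
\end{theorem}

\begin{remark}
The message spaces can be made convex. Allow $\beta_i,\chi_i\in[0,1]$, and interpolate the outcome multilinearly between neighboring grid values. The result is deterministic, continuous, feasible and balanced. Changing a grid bid from $\beta$ to $2\beta$ changes $X$ and the bidder's tax by at most $C\beta$. So her interpolated payoff is $C$-Lipschitz in $(\beta_i,\chi_i)$. Make her pay $r(i)$ the amount $C+1$ times the distance from $(\beta_i,\chi_i)$ to $\mathcal B\times\{0,1\}$. Each new message is then strictly dominated by a nearest old one, and the theorems persist with one more round of elimination.
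\end{remark}

\section{Conclusion}\label{con}

With three or more agents, quasilinear payoffs and a bound on marginal utilities, concavity alone suffices for a deterministic mechanism that is always feasible, always budget balanced, and efficient under iterated dominance.

The result has limits. Individual rationality is guaranteed at equilibrium, not during learning. When there are several market equilibria, all surviving profiles give optimal allocations, but agents who fail to coordinate may pay taxes that differ from the market ones. The learning agents are myopic. Finally, in the model of \cite{K} our messages have $O(N)$ coordinates, rather than one price and one quantity per requested good. Whether such short messages, or a practical rate, are compatible with (P1) and (P2) is left open.

\appendix

\begin{proof}[\textbf{Proof of Theorem \ref{feas}}]
The message spaces are products of compact subsets of Euclidean spaces. The point $P_wb+\delta_w$ lies on the segment from $P_wb$ to $z_w$, hence in $K_w$. So $X\in K$. In \eqref{tax}, each $c_j$ is paid once and received once. Each $c_{jk}$ is paid with weight $1/(m-1)$, and received by $m-2$ agents with weight $1/((m-1)(m-2))$ each. So the taxes sum to zero.

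Since $|d_i|\le\beta_i/4$ and $|\delta_i|\le\beta_i$, we have
\begin{equation}\label{small}
|X-b|\le\Lambda\beta_w,\qquad |\mathrm{pay}_i|\le4\beta_i .
\end{equation}
Only $X$ and the terms $\one\{w=i\}\mathrm{pay}_i$ could be discontinuous. Near a profile with a positive bid, the winner and her bid are constant, because the positive points of $\mathcal B$ are isolated. At a profile where all bids are zero, continuity follows from \eqref{small}.
\end{proof}

The proof of Theorem \ref{main} rests on four lemmas. The first collects facts about two potential functions. The second extracts information from a best response. The third shows that the posted state improves on the forecast. The fourth adds up these improvements along a chain of beliefs.

For $s=(y,p,a,v)$ and $x=x(s)$, we write $D(s)=D(y,p)$ and $g_i(s)=g_i(y,p_i)$, and we define
\begin{align*}
V_i(v_i,a)&=\max_{z\in K_i}\{aU_i(z)-v_i\cdot z\},&
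h(y,\bar v)&=\max_{x'\in K}\{\bar v\cdot x'-\tfrac12|x'-y|^2\},\\
\gamma_i(s)&=V_i(v_i,a)-aU_i(P_ix)+v_i\cdot x,&
\gamma(s)&=\textstyle\sum_i\gamma_i(s),\\
\Phi(s)&=\textstyle\sum_iV_i(v_i,a)+h(y,\bar v),&
\Psi(s)&=\max\{2D(s)-5ma,\ 5ma\}.
\end{align*}
We also use the formula for $\Phi$ when the constraints $|v_i|\le2a$ are relaxed to $|v_i|\le2$. Note that $\gamma_i(s)=a\,g_i(x,v_i/a)$ if $a>0$, and $\gamma_i(s)=0$ if $a=0$.

\begin{lemma}\label{pot}
(i) The maps $x(\cdot)$, $g_i$, $D$, $\gamma_i$ and $\Phi$ are bounded by $C$ and are $C$-Lipschitz. For $i\ge1$, $g_i$ is $3$-Lipschitz in $y$, and $g_i,\gamma_i\in[0,3]$. Also $D\le5m$ and $|x-y|\le2ma$.

(ii) $\Phi$ is convex in $v$. $\Psi$ is convex on $S$, and $\max\{D,5ma\}\le\Psi\le10m$.

(iii) $a(W(x)-W(y))\ge|x-y|^2-\gamma(s)$.

(iv) If $a>0$, then $aD(y,v/a)\le\gamma(s)+(m+1)|x-y|$.
\end{lemma}

\begin{proof}
Part (i) follows from (A1), the bounds on $p$ and $v$, and the fact that projections are nonexpansive. In particular $g_0\le2m$.

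For (ii), $\Phi$ is a sum of maxima of affine functions of $v$, and $D$ is convex by \eqref{dual}. The two entries in the definition of $\Psi$ have average $D$.

The projection defining $x$ satisfies
\begin{equation}\label{proj}
\bar v\cdot(x'-x)\le(x-y)\cdot(x'-x)\qquad(x'\in K).
\end{equation}
Taking $z=P_iy$ in $V_i$ gives $\gamma\ge a(W(y)-W(x))+\bar v\cdot(x-y)$. With \eqref{proj} at $x'=y$, this proves (iii). Finally,
\[
aD(y,v/a)=\gamma+\max_{x'\in K}\bar v\cdot(x'-x)+a(W(x)-W(y)).
\]
By \eqref{proj} the middle term is at most $|x-y|$, and $W$ is $m$-Lipschitz. This proves (iv).
\end{proof}

We will use the extension
\[
\tilde U_i(\zeta)=\max_{z\in K_i}\{U_i(z)-2|\zeta-z|\},\qquad \zeta\in E_i .
\]
It is concave and $2$-Lipschitz, and it equals $U_i$ on $K_i$. For $\pi\in E_i$ with $|\pi|\le2$, we have $\max_\zeta\{\tilde U_i(\zeta)-\pi\cdot\zeta\}=V_i(\pi,1)$. If $\zeta=z_0+d$ with $z_0\in K_i$, a maximizer $z=z_0+\delta$ in the definition of $\tilde U_i(\zeta)$ does at least as well as $z_0$. Hence $2|d-\delta|\le|\delta|+2|d|$, and so
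\begin{equation}\label{four}
|\delta|\le4|d|.
\end{equation}

We next describe the payoff of agent $i$. By the choice of reference agents and recipients, her own posted state and summary do not enter it. Up to terms that do not depend on her message, it equals
\begin{multline}\label{payoff}
\Upsilon_i-\beta_i^2-\mathrm{fee}_i-L\sum_{k\ne i}\min\{\beta_i,\beta_k\}-\frac1{m-1}\sum_{k\ne i}|f_i-\varphi_k|^2\\
+\one\{i=1\}\big(U_1(P_1b)-p_1^\circ\cdot b-4L|b-x(\sigma_2)|\big).
\end{multline}
Here
\[
\Upsilon_i=U_i(P_iX)-U_i(P_ib)+\big(\one\{r(w)=i\}-\one\{w=i\}\big)\mathrm{pay}_w ,
\]
so $|\Upsilon_i|\le L\beta_w$ by \eqref{small}. If she wins, $\Upsilon_i$ equals
\[
\psi=U_i(P_ib+\delta_i)-U_i(P_ib)-\mathrm{pay}_i .
\]
Whether or not she wins, the Lipschitz bound and $|\pi_i|\le2$ give
\begin{equation}\label{psi}
|\psi|\le L\beta_i,\qquad \psi\le3|d_i|,\qquad \psi\le g_i(b,\pi_i(\sigma_{i^\circ})).
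\end{equation}

Let $\Delta$ be her payoff minus the payoff she would get by passing, with the same forecast and base. If $\beta_i=0$, then $\Delta=-\mathrm{fee}_i\le0$. If $\beta_i>0$, then with $\beta_{-i}=\max_{k\ne i}\beta_k$,
\begin{align}
\Delta&\le\one\{w=i\}\psi-\one\{w\ne i\}L\beta_i-\beta_i^2-\mathrm{fee}_i,\label{up}\\
\Delta&\ge\psi-\beta_i^2-\mathrm{fee}_i-mL\beta_{-i}.\label{low}
\end{align}
To see this, suppose first that she wins. Then $\psi$ replaces a value of $\Upsilon_i$ of size at most $L\beta_{-i}$, and the sum of minima in \eqref{payoff} lies between $\beta_{-i}$ and $(m-1)\beta_{-i}$. Suppose next that she loses. Then $\Upsilon_i$ is unchanged, the sum lies between $\beta_i$ and $(m-1)\beta_{-i}$, and $\psi\le L\beta_i\le L\beta_{-i}$.

\begin{lemma}\label{br}
Let the message of agent $i$ be a best response to some belief, with expectation $\E$. The following hold with constants that do not depend on $\kappa$.

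(a) $f_i=\frac1{m-1}\sum_{k\ne i}\E\varphi_k$, and so $\rho^2=\frac1{m-1}\sum_{k\ne i}\E|\sigma_k-\hat s|^2$. If $i=1$, then $|b-\hat x|\le C\rho$. For every $i$, the quantity $\xi=4|b-\hat x|+|\sigma_{i^\circ}-\hat s|$ satisfies $\E\xi\le C\nu$.

(b) If $\beta>0$ and $\chi=1$, then $\beta^2+5m\,\E a^\circ\le\E D(\sigma_{i^\circ})$.

(c) If $\beta>0$ and $\chi=0$, then $\beta\le\E a^\circ$. Moreover, the state $s^+$ obtained from $\hat s$ by replacing $\hat v_i$ with $v_i^+$ satisfies
\[
\Phi(s^+)\le\Phi(\hat s)-\beta^5/18+C\sqrt\nu .
\]

(d) $\gamma_i(\hat s)\le C\sqrt\theta$ and $g_i(\hat s)\le C\sqrt{\theta+\hat a}$.
\end{lemma}

\begin{proof}
(a) The forecast enters \eqref{payoff} only through the squared errors, and $F$ is convex. So it equals the mean.

For agent $1$, the map $b\mapsto P_wb+\delta_w$ is nonexpansive, so $X$ is $2\Lambda$-Lipschitz in $b$. Apart from the term $4L|b-x(\sigma_2)|$, her payoff is therefore Lipschitz in $b$ with constant $2\Lambda+7\le2L$. Comparing $b$ with $\hat x$ gives
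\[
4L\,\E|b-x(\sigma_2)|\le4L\,\E|\hat x-x(\sigma_2)|+2L|b-\hat x| .
\]
By the triangle inequality, $|b-\hat x|\le4\E|x(\sigma_2)-\hat x|\le C\rho$. For $i\ne1$, we have $\E|b-\hat x|\le\E n_1+\E|x(\sigma_1)-\hat x|\le C\nu$. In both cases $\E\xi\le C\nu$.

(b) A best response has $\E\Delta\ge0$. By \eqref{psi}, $\psi\le g_i(b,p_i^\circ)\le D(\sigma_{i^\circ})+3|b-y^\circ|$, and this bound is nonnegative. Insert it in \eqref{up}.

For (c) and (d), let $\hat\psi$ be the number obtained from $\psi$ by putting $\hat x$ in place of $b$ and $\hat s$ in place of $\sigma_{i^\circ}$. The function $\psi$ is $4$-Lipschitz in $b$. For $\beta>0$, the price $\pi_i(s)$ is $(3/\beta)$-Lipschitz on $S$, and $|d|\le\beta/4$. Hence, for every positive bid and every tariff, target and direction,
\begin{equation}\label{err}
|\psi-\hat\psi|\le\xi .
\end{equation}

(c) From $\E\Delta\ge0$, \eqref{psi} and \eqref{up} we get three inequalities:
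\[
L(2\beta-\E a^\circ)\le L\beta,\qquad \beta^2\le3|d|,\qquad \Pr(w\ne i)\le\Pr(w=i).
\]
The first gives $\beta\le\E a^\circ$. Put $a'=\max\{\hat a,\beta\}$ and $\pi=\hat v_i/a'$. By (a), $0\le a'-\hat a\le C\nu$.

For $d'\in E_i$ with $|d'|\le\beta/4$, let
\[
J(d')=\tilde U_i(P_i\hat x+d')-U_i(P_i\hat x)-\pi\cdot d'-\tfrac12|d'|^2,
\]
and let $d^*$ maximize $J$ on this ball. By \eqref{four}, $J(d')$ is the maximum of $\hat\psi$ over targets when the declared trade is $d'$. The target and the direction affect the payoff only through $\one\{w=i\}\psi$. They do not affect the event $w=i$, which has probability at least $1/2$. So optimality and \eqref{err} give $J(d)\ge J(d^*)-4\E\xi$. By strong concavity,
\[
|d-d^*|^2\le8\E\xi\le C\nu .
\]

The optimality condition for $d^*$ says that, for some $\eta\ge1$, the vector $\pi+\eta d^*$ is a supergradient of $\tilde U_i$ at $\zeta=P_i\hat x+d^*$. Hence $|\pi+\eta d^*|\le2$, and
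\[
V_i(\pi+\eta d^*,1)=\tilde U_i(\zeta)-(\pi+\eta d^*)\cdot\zeta\le V_i(\pi,1)-\eta\,d^*\cdot\zeta .
\]
By convexity, $|\pi+d^*|\le2$ and $V_i(\pi+d^*,1)\le V_i(\pi,1)-d^*\cdot\zeta$. Put $v^*=\hat v_i+a'd^*$ and multiply by $a'$. We obtain $|v^*|\le2a'$ and
\[
V_i(v^*,a')\le V_i(\hat v_i,a')-a'd^*\cdot\hat x-a'|d^*|^2 .
\]
The function $h(\hat y,\cdot)$ has the $1$-Lipschitz gradient $\pr_K(\hat y+\cdot)$. So replacing $\hat v_i$ by $v^*$ raises $h$ by at most $a'd^*\cdot\hat x+\frac12a'^2|d^*|^2$. Since $\beta\le a'\le1$, this replacement lowers $\Phi$, evaluated at alarm level $a'$, by at least $\frac12\beta|d^*|^2$.

Finally, $|v_i^+-v^*|\le|d-d^*|+3(a'-\hat a)\le C\sqrt\nu$, where we use that $\nu\le C$. Since $\Phi$ is Lipschitz,
\[
\Phi(s^+)\le\Phi(\hat s)-\tfrac12\beta|d|^2+C\sqrt\nu .
\]
Now use $|d|\ge\beta^2/3$.

(d) The actual message has $\E\Delta\le L\beta$. Consider an alternative with bid $\beta'>0$, either tariff, and the same forecast and base. Let $\pi'$ be its unit price at $\hat s$, and let $z^*$ attain the maximum in $g_i(\hat x,\pi')$. Choose the direction $z^*-P_i\hat x$ and the target $P_i\hat x+\frac{\beta'}4(z^*-P_i\hat x)$. By concavity, $\hat\psi\ge\frac{\beta'}4g_i(\hat x,\pi')-\beta'^2/32$. The alternative is no better than the actual message, and $\E\beta_{-i}\le(m-1)\hat\beta$. So \eqref{low} and \eqref{err} give
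\begin{equation}\label{silent}
g_i(\hat x,\pi')\le8\beta'+\frac{4\,\E\,\mathrm{fee}'+C\theta}{\beta'} .
\end{equation}

For the first claim we may assume $\hat a>0$ and $\theta\le1$. Take tariff $0$ and $\beta'\le\hat a/2$. Then $\pi'=\hat v_i/\hat a$ and $\E\,\mathrm{fee}'\le L\,\E|\hat a-a^\circ|\le C\nu$. Multiplying \eqref{silent} by $\hat a$ gives $\gamma_i(\hat s)\le8\beta'+C\theta\hat a/\beta'$. Choose $\beta'\in\mathcal B\cap[\hat a\sqrt\theta/4,\ \hat a\sqrt\theta/2]$, or let $\beta'\to0$ if $\theta=0$.

For the second claim we may assume $\theta+\hat a\le1$. Take tariff $1$. Then $\pi'=\hat p_i$. Since $|\hat x-\hat y|\le2m\hat a$, we have $\E\,\mathrm{fee}'\le C(\hat a+\nu)$. Choose $\beta'\in\mathcal B$ between $\frac12\sqrt{\theta+\hat a}$ and $\sqrt{\theta+\hat a}$, or let $\beta'\to0$ if $\theta+\hat a=0$. Conclude with $g_i(\hat s)\le g_i(\hat x,\hat p_i)+6m\hat a$.
\end{proof}

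\begin{lemma}\label{update}
The constant $\kappa$ can be chosen, polynomial in $m$ and $\Lambda$, so that every message in $R_i^2$, with posted state $\sigma$, satisfies
\begin{align}
\Psi(\sigma)&\le\Psi(\hat s)-\tfrac14(\lambda_3+\lambda_4^2),\label{dPsi}\\
W(y(\sigma))&\ge W(\hat y)+\tfrac14\lambda_2^2,\label{dW}\\
\Phi(\sigma)&\le\Phi(\hat s)-\tfrac14\lambda_1^2+C(\lambda_2+\lambda_3+\lambda_4).\label{dPhi}
\end{align}
\end{lemma}

\begin{proof}
The message is a best response to a belief under which the others' messages are themselves best responses. For such a message of agent $k$, Lemma \ref{br}(d) and Lemma \ref{pot}(i) give $\gamma_k(\sigma_k)\le C\sqrt{e_k}$. Hence $\gamma_k(\hat s)\le C\,\E(\sqrt{e_k}+|\sigma_k-\hat s|)$. Summing over $k\ne i$, adding $\gamma_i(\hat s)$ and using Jensen's inequality, we get
\[
\gamma(\hat s)\le C\sqrt{\theta+\hat e}.
\]
If $\beta>0$ and $\chi=1$, Lemma \ref{br}(a),(b) give
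\[
D(\hat s)-5m\hat a\ge\beta^2-C\nu .
\]
Choose $\kappa$ at least as large as these two constants and the constant in Lemma \ref{br}(c). None of the three depends on $\kappa$. In particular, $\gamma(\hat s)\le\Gamma$. We examine the four steps, assuming in each case that the step size is positive, since otherwise the step changes nothing.

\emph{Step 1.} By Lemma \ref{br}(c), $\Phi(s^+)\le\Phi(\hat s)-\lambda_1$. By convexity, $\Phi(s^1)\le\Phi(\hat s)-\lambda_1^2$. The step does not change $\Psi$.

\emph{Step 2.} By Lemma \ref{pot}(iii), $\hat a(W(\hat x)-W(\hat y))\ge\lambda_2$. As $\hat a\le1$ and $W$ is concave, the step raises $W(y)$ by at least $\lambda_2^2$. By \eqref{dual}, it does not raise $\Psi$.

\emph{Step 3.} The choice of $\kappa$ and $g_0\le D$ give $5m\hat a+\lambda_3\le D(\hat s)\le5m$. So the cap at $1$ is inactive, and the first entry in the definition of $\Psi$ is the maximum both before and after the step. Hence $\Psi(s^3)=\Psi(\hat s)-\lambda_3$.

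\emph{Step 4.} Here $\hat a>0$, and $s^4$ lies a fraction $\hat a\lambda_4$ of the way from $\hat s$ to the state $(\hat y,\hat v/\hat a,0,0)$. By Lemma \ref{pot}(ii),(iv),
\[
\Psi(s^4)\le\Psi(\hat s)-\lambda_4\big(5m\hat a^2-2\hat aD(\hat y,\hat v/\hat a)\big)\le\Psi(\hat s)-2\lambda_4^2 .
\]

Averaging gives \eqref{dPsi} by convexity of $\Psi$. It gives \eqref{dW} because $W$ is concave and only step 2 changes $y$. Finally, $\sigma$ is within $C(\lambda_2+\lambda_3+\lambda_4)$ of $\frac34\hat s+\frac14s^1$. This gives \eqref{dPhi}, since $\Phi$ is Lipschitz and is convex in $v$.
\end{proof}

A \emph{belief chain} of length $T$ is a random sequence of agents $i_t$ and messages $\vect m^t\in\mathcal M_{i_t}$, for $0\le t\le T$, with the following property. For $t<T$, the message $\vect m^t$ is a best response to a belief $\mu_t$ concentrated on $\prod_{k\ne i_t}R_k^1$. Given the past, $i_{t+1}$ is uniform among the other agents, and $\vect m^{t+1}$ is that agent's message in an independent draw from $\mu_t$.

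A superscript $t$ marks quantities computed from $\vect m^t$, and $\E_t$ is the expectation given the chain up to $t$. By Lemma \ref{br}(a),
\begin{equation}\label{mart}
f^t=\E_t\varphi^{t+1};\quad\text{in particular,}\quad \hat s^t=\E_t\sigma^{t+1},\quad (\rho^t)^2=\E_t|\sigma^{t+1}-\hat s^t|^2 .
\end{equation}
We say that a nonnegative quantity $Z$ has \emph{order} $\alpha\in(0,1]$ if $\frac1T\sum_{t<T}\E Z^t\le CT^{-\alpha}$ for every $T$ and every belief chain of length $T$.

\begin{lemma}\label{chain}
The quantities $\rho$, $n$, $\beta$, $e$ and $\Psi(\hat s)$ have order $1/2560$.
\end{lemma}

\begin{proof}
We use three rules. A sum has the smallest of the orders of its terms. If $Z$ has order $\alpha$, then $Z^{1/q}$ has order $\alpha/q$ for $q\ge1$, by Jensen's inequality. If $Z\le C$ has order $\alpha$, then so does $\E_tZ^{t+1}$, because the shift changes the average by at most $C/T$.

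\emph{The record and the alarm move little.} By \eqref{mart} and convexity, $\Psi(\hat s^t)\le\E_t\Psi(\sigma^{t+1})$ and $W(\hat y^t)\ge\E_tW(y(\sigma^{t+1}))$. So \eqref{dPsi} and \eqref{dW} telescope, and $\lambda_2^2$, $\lambda_3$, $\lambda_4^2$ have order $1$. Thus $\lambda_2+\lambda_3+\lambda_4$ has order $1/2$.

Let $s_\flat=(y,p,a)$ be the part of a state other than $v$. Then $|\sigma_\flat-\hat s_\flat|\le C(\lambda_2+\lambda_3+\lambda_4)$, and
\begin{equation}\label{var}
\E_t|\sigma_\flat^{t+1}-\hat s_\flat^t|^2=\E_t|\sigma_\flat^{t+1}|^2-|\hat s_\flat^t|^2
\le\E_t|\sigma_\flat^{t+1}|^2-|\sigma_\flat^t|^2+C|\sigma_\flat^t-\hat s_\flat^t| .
\end{equation}
Telescoping shows that the left side has order $1/2$. Hence $\E_t|\sigma_\flat^{t+1}-\hat s_\flat^t|$ has order $1/4$.

\emph{The whole state moves little.} Since $\Phi$ is convex in $v$ and Lipschitz,
\[
\Phi(\hat s^t)\le\E_t\Phi(\sigma^{t+1})+C\,\E_t|\sigma_\flat^{t+1}-\hat s_\flat^t| .
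\]
Combine this with \eqref{dPhi} and telescope. Then $\lambda_1^2$ has order $1/4$, so $\lambda_1$ and $|\sigma-\hat s|$ have order $1/8$. Applying \eqref{var} to the whole state shows that $\rho$ has order $1/16$. By Lemma \ref{br}(a), $n\le C(\rho+|\sigma-\hat s|)$. So $n$, $\hat n$ and $\nu$ have order $1/16$.

\emph{Bids are small.} Under either tariff, the definitions of $\lambda_1$ and $\lambda_3$ give $\beta^5\le C(\lambda_1+\lambda_3+\sqrt\nu)$. So $\beta$ has order $1/160$. The same then holds in turn for $\hat\beta$, $\theta$, $e$ and $\hat e$. Hence $\Gamma$ has order $1/320$.

\emph{The alarm is low.} We have $|\hat x-\hat y|^2\le\lambda_2+\Gamma$, so $|\hat x-\hat y|$ has order $1/640$. We have $\hat a^2\le\lambda_4+\Gamma+(m+1)|\hat x-\hat y|$, so $\hat a$ has order $1/1280$.

\emph{The record is accurate.} First, $g_0(\hat y,\hat p)\le5m\hat a+\lambda_3$. By Lemma \ref{br}(d), the gap $g_{i_t}(\hat s^t)$ of the current agent has order $1/2560$. The gaps of the other agents satisfy
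\[
\sum_{k\ne0,i_t}g_k(\hat s^t)\le(m-1)\,\E_t\Big[g_{i_{t+1}}(\hat s^{t+1})+C|\hat s^{t+1}-\sigma^{t+1}|+C|\sigma^{t+1}-\hat s^t|\Big].
\]
So $D(\hat s)$ has order $1/2560$, and so does $\Psi(\hat s)\le2D(\hat s)+5m\hat a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix a message in $R_i^{T+1}$. For each $j$ and $k$, consider the pairs consisting of a message in $R_k^{j+1}$ and a belief on $\prod_{k'\ne k}R_{k'}^j$ to which it is a best response. They form a compact metric space, so such a belief can be chosen as a Borel function of the message. This gives a belief chain that starts at the fixed message and has $\vect m^t\in R_{i_t}^{T+1-t}$.

For $t+1<T$, convexity and \eqref{dPsi} give $\Psi(\hat s^t)\le\E_t\Psi(\sigma^{t+1})\le\E_t\Psi(\hat s^{t+1})$. So the first term of the sequence $\E\Psi(\hat s^t)$ is at most its average over $t<T$. By Lemma \ref{chain}, every message in $R_i^{T+1}$ satisfies
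\begin{equation}\label{eps}
\Psi(\sigma)\le\Psi(\hat s)\le\varepsilon:=CT^{-1/2560}.
\end{equation}
The welfare loss never exceeds $m$, so we may assume $\varepsilon\le1$.

Let $Y=\{y\in K:W(y)\ge W^*-(m+1)\varepsilon\}$, a closed convex set. A state $\sigma=(y,p,a,v)$ with $\Psi(\sigma)\le\varepsilon$ has $D(\sigma)\le\varepsilon$, $a\le\varepsilon$ and $|x(\sigma)-y|\le\varepsilon$. By \eqref{dual}, $W(y)\ge W^*-\varepsilon$ and $Q(p)\le W^*+\varepsilon$. Therefore
\begin{equation}\label{Y}
x(\sigma)\in Y,\qquad g_1(y',p_1)\le D(y',p)\le(m+2)\varepsilon\quad\text{for all }y'\in Y .
\end{equation}

By Lemma \ref{br}(b),(c), every message in $R_i^{T+2}$ has $\beta\le\sqrt\varepsilon$.

Now take a message of agent $1$ in $R_1^{T+3}$, with base $b$, and put $b'=\pr_Yb$. For $x\in Y$ we have $|b-x|^2-|b'-x|^2\ge|b-b'|^2$. Since $\operatorname{diam}K\le1$, it follows that
\[
|b-x|-|b'-x|\ge\tfrac12|b-b'|^2 .
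\]
Compare her message with the one that announces $b'$, passes, and keeps the forecast. In both cases $|\Upsilon_1|\le L\sqrt\varepsilon$. Passing removes the nonnegative charges for her bid and tariff. By \eqref{Y}, the term $U_1(P_1b)-p_1^\circ\cdot b$ falls by at most $(m+2)\varepsilon$, and the charge $4L|b-x(\sigma_2)|$ falls by at least $2L|b-b'|^2$. As her message is a best response, \eqref{payoff} gives
\[
2L|b-b'|^2\le2L\sqrt\varepsilon+(m+2)\varepsilon .
\]

For $\vect m\in R^{T+3}$ we conclude from \eqref{small} that $|X-b'|\le\Lambda\sqrt\varepsilon+C\varepsilon^{1/4}$. Since $b'\in Y$ and $W$ is $m$-Lipschitz,
\[
W^*-W(X)\le C\varepsilon^{1/4}\le CT^{-1/10240}.
\]
The shift by three rounds is absorbed in $C$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{equil}}]
(a) An optimal $y$ maximizes the finite concave function $\sum_i\tilde U_i(P_ix)$ over $K$. By the sum rule for supergradients, there are supergradients $p_i$ of $\tilde U_i$ at $P_iy$ whose sum is an outward normal to $K$ at $y$. Then $|p_i|\le2$ and $D(y,p)=0$.

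At any market equilibrium, comparison with $0\in K$ gives $U_i(P_iy)-p_i\cdot y\ge0$ and $\sum_jp_j\cdot y\ge0$. This proves individual rationality.

Given a market equilibrium $(y,p)$, put $s=(y,p,0,0)$, so that $x(s)=y$. Call a profile a \emph{rest profile} at $s$ if $b=y$, all bids are zero, and $f_i=(s,|s|^2,0,0,0)$ for all $i$. At such a profile all step sizes vanish, so $\sigma_i=s$ and $\varphi_i=f_i$. Hence $X=y$, $c_i=0$ and $c_{ik}=\frac{m-1}mp_i\cdot y$. By \eqref{tax}, $t_i=\tau_i$.

A rest profile is a Nash equilibrium. For any base, a deviation with $\beta_i>0$ and $\chi_i=0$ has $\Delta\le L\beta_i-2L\beta_i<0$. One with $\beta_i>0$ and $\chi_i=1$ has
\[
\Delta\le g_i(b,p_i)-3|b-y|\le g_i(y,p_i)=0 .
\]
So passing is optimal, and at $b=y$ a zero bid costs nothing under either tariff. The forecasts are exact. When agent $1$ passes, $b=y$ maximizes $U_1(P_1b)-p_1\cdot b-4L|b-y|$.

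(b) Given a correlated equilibrium, choose $i_0$ uniformly and draw $\vect m^0$ from that agent's marginal. At each stage let $\mu_t$ be the conditional distribution of the others' messages given $\vect m^t$. This is a belief chain of any length, and $(i_t,\vect m^t)$ has the same law for all $t$.

Letting $T\to\infty$ in Lemma \ref{chain} shows that, almost surely, every agent has $\rho=n=\beta=e=\Psi(\hat s)=0$. From $\rho=0$ we get $\sigma_k=\hat s_i$ for all $k\ne i$, almost surely. From $e=0$ we get $\sigma_i=\hat s_i$. So all these states equal one state $s$. Since $\Psi(s)=0$, we have $s=(y,p,0,0)$ with $(y,p)$ a market equilibrium. Since $n_1=0$, we have $b=y$. By Lemma \ref{br}(a), the profile is a rest profile at $s$.

(c) Let $s=(y,p,0,0)$ correspond to the unique market equilibrium. By \eqref{eps}, every message in $R_i^\infty$ has $\sigma=\hat s=s$. Such a message is a best response to a belief on messages of the same kind. Lemma \ref{br}(a)--(c) then give $\rho=0$, $b=y$ and $\beta=0$. Hence $n=0$ for all these messages. Then $\hat n=\hat\beta=0$, so $\theta=e=0$, and finally $\hat e=0$. So every profile in $R^\infty$ is a rest profile at $s$.
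\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{learn}}]
Let $\Omega_i$ be the set of limit points of $\vect m_i^{(n)}$, and take $\vect m_i\in\Omega_i$. Choose a subsequence along which $\vect m_i^{(n)}\to\vect m_i$ and $\mu_i^{(n)}$ converges weakly to some $\mu$. By continuity, $\vect m_i$ is a best response to $\mu$.

For every $n_0$, the measure $\mu$ gives mass one to the product over $k\ne i$ of the closures of $\{\vect m_k^{(n)}:n\ge n_0\}$. So it is concentrated on $\prod_{k\ne i}\Omega_k$. By induction on $T$, we get $\Omega_i\subset R_i^T$ for all $i$ and $T$. Thus every limit point of the sequence lies in $R^\infty$. The first two claims now follow from Theorems \ref{feas}, \ref{main} and \ref{equil}(c).

Under simultaneous best responses $\vect m^{(n)}\in R^n$, so the last claim follows from Theorem \ref{main}.
\end{proof}

\end{document}
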